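# Complete Summary Information for Recursive Hierarchical Plans with Monadic Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The summary of an abstract step in a plan hierarchy says when the step can be executed, what must hold afterwards, and what may change. The algorithm of de Silva, Sardina and Padgham extracts summaries from hierarchies with variables, but it excludes recursion and can miss guaranteed effects. We study sequential, function-free plan-libraries with quantifier-free conditions, over an infinite set of objects. We give an algorithm that is sound under arbitrary recursion and at least as precise as theirs. It finds exactly the guaranteed and the possible effects when each atom tested by a condition, equalities aside, contains at most one variable. For these libraries the problem is 3-EXPTIME-complete, and the algorithm takes polynomial time if arities and the numbers of predicates, constants and variables per rule are bounded. With one unrestricted binary predicate the problem is undecidable.

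## 1 INTRODUCTION

This paper shows how to compute exact summaries for a class of recursive plan hierarchies with variables. In Belief-Desire-Intention (BDI) programs and Hierarchical Task Network (HTN) domains, an abstract step is specified only through its decompositions. To plan or coordinate at the abstract level, one must first recover the step's precondition and effects. Its *must literals*, which hold after every successful execution, are especially useful because they can serve as the postcondition of a planning operator.

Summaries were first extracted from propositional hierarchies [2, 15]. De Silva, Sardina and Padgham [4] added first-order variables, which they handle without grounding. Their main theorem says that a bottom-up propagation of literals is sound for non-recursive libraries that are coherent, meaning that an applicable rule can always be completed. They describe four ways in which must literals are missed, and they leave open both recursion and the question of when extraction can be complete.

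Olz, Biundo and Bercher [10] handle recursion in *ground*, totally ordered HTN domains. There, exact inference is EXPTIME-complete, and it becomes polynomial if preconditions are ignored. Later work treats partial orders [9] and evaluates these methods [11], again on ground models. Grounding fixes the objects in advance, whereas a must literal in the sense of [4] should be valid however many objects there are. To our knowledge, no earlier procedure is complete for recursive hierarchies in that setting.

Our technique has several sources in verification. We summarise a call by a relation between its initial and final states, as in [14]. Lazić, Newcomb and Roscoe [8] analyse programs with arrays over an infinite index set, but without a call stack. With a stack, unboundedly many objects can be waiting for a later test, so we count them. Our operation for combining counts is of the kind used in extended branching vector addition systems [7], which Cotton-Barratt, Murawski and Ong [3] connected to pushdown automata with a memory for each data value. Those works lead to reachability problems. Summaries quantify over all initial states, and we show that they therefore need only coverability. We bound the counters by adapting Rackoff's argument [12], applied along the paths of a tree as in [5].

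The contributions are the following, all for sequential, function-free libraries with quantifier-free conditions. First, we give a sound algorithm that allows recursion and is at least as precise as that of [4]. Second, we prove it complete for *monadic* libraries, a class that contains all ground libraries and all libraries whose predicates are at most unary. Finally, we prove a matching 3-EXPTIME lower bound, and show that one unrestricted binary predicate rules out any complete algorithm.

## 2 THE HIERARCHICAL FRAMEWORK

Fix a countably infinite set $D$ of constants, called *objects*. A *belief base* $\mathcal B$ is a finite set of ground atoms. Absent atoms are false, and equality is identity. A *condition* is built with $\wedge$ and $\vee$ from *true*, literals, equalities and inequalities.

A *primitive step* $\langle\psi,L\rangle$ consists of a condition $\psi$ and a finite set $L$ of effect literals. This covers tests $?\psi$, belief operations $+b$ and $-b$, and STRIPS actions. A *step* is a primitive step or a call $!e(\mathbf t)$ to an event-goal. A *plan-library* $\Pi$ is a finite set of rules
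$$e(\mathbf x):\psi\leftarrow P_1;\dots;P_k,$$
where $\mathbf x$ lists distinct variables and each $P_i$ is a step. We count the context condition $\psi$ as a first test, so the *body* of the rule is $?\psi;P_1;\dots;P_k$. We omit $\psi$ when it is *true*. An *instance* of a rule replaces all its variables by objects.

For ground programs $P$, let $\mathcal B\xrightarrow{P}\mathcal B'$ be the least relation satisfying these clauses.

- **(E1)** If $\mathcal B\models\psi$, the set $L$ has no complementary pair, and $\mathcal B'$ results from $\mathcal B$ by making $L$ true, then $\mathcal B\xrightarrow{\langle\psi,L\rangle}\mathcal B'$.
- **(E2)** If $\mathcal B\xrightarrow{P}\mathcal B''\xrightarrow{P'}\mathcal B'$ and $P'$ is a step, then $\mathcal B\xrightarrow{P;P'}\mathcal B'$.
- **(E3)** If a rule instance has head $e(\mathbf a)$ and body $P$, and $\mathcal B\xrightarrow{P}\mathcal B'$, then $\mathcal B\xrightarrow{!e(\mathbf a)}\mathcal B'$.

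An *execution* is a finite proof tree built from these clauses. This is the big-step form of a successful HTN execution in [4], where the consistency of $L$ is an assumption on actions. Two facts follow by induction on the tree.

- **(F1)** An execution mentions finitely many atoms. All other atoms keep their values, and these values can be chosen freely. In proofs we may therefore use infinite belief bases.
- **(F2)** A permutation of $D$ that fixes the constants of $\Pi$ maps executions to executions.

## 3 ASSUMPTIONS

Throughout, terms are variables or constants, conditions are quantifier-free, and bodies are sequential. Recursion is unrestricted.

Let $n\ge2$ be the size of $\Pi$, with actions written out as primitive steps. The *width* $w\ge1$ is the least positive bound on the number of variables in a rule and on the arity of every predicate and event-goal.

We need the coherence assumption of [4] only for preconditions.

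**Definition 1 (Coherent Library).** $\Pi$ is *coherent* if every grounding of a rule's head and context that makes the context true in $\mathcal B$ extends to an instance whose body has an execution from $\mathcal B$.

We need the next assumption only for completeness.

**Definition 2 (Monadic Library).** A predicate is *monotone* if it never occurs negated in a condition or an effect. $\Pi$ is *monadic* if every atom in a condition is an equality, has a monotone predicate, or contains at most one distinct variable.

Thus event-goals and effects may have any arity. Conditions may test $at(rover,X)$ with either sign, and may consult a fixed map $road(X,Y)$ positively.

## 4 SUMMARY INFORMATION

**Definition 3 (Must Literal).** A *candidate* for $e(\mathbf x)$ is a literal built from $\mathbf x$ and the predicates and constants of $\Pi$. A candidate $l$ is a *must literal* if, for every grounding $\theta$ of $\mathbf x$, every execution of $!e(\mathbf x)\theta$ ends in a belief base satisfying $l\theta$.

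By (F1) and (F2), a literal with other predicates or constants has this property only if $e$ has no execution at all.

**Definition 4 (May Literal).** A ground literal $l$ is a *may literal* of $e(\mathbf a)$ if some execution of $!e(\mathbf a)$ starts with $l$ false and ends with $l$ true.

The "mentioned literals" of [4] over-approximate the may literals.

Let $K$ consist of the constants of $\Pi$ and $2w$ further objects. By (F2), it suffices to know the may literals when both $\mathbf a$ and $l$ are over $K$.

**Definition 5 (Summary Information).** A *summary* is a tuple $\langle e(\mathbf x),\phi,L^{mt},L^{my}\rangle$, where $\phi$ is a formula, $L^{mt}$ is a set of candidates, and $L^{my}$ is a set of ground pairs $(\mathbf a,l)$ over $K$. It is *sound* if $L^{mt}$ contains only must literals and $L^{my}$ contains every pair over $K$ in which $l$ is a may literal of $e(\mathbf a)$. It is *exact* if both inclusions are equalities.

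## 5 EXTRACTING SUMMARY INFORMATION

The algorithm has a parameter that says which beliefs it follows.

**Definition 6 (View).** A *pattern* is an atom over $K\cup\{\bullet\}$ in which $\bullet$ occurs. We write $u[o]$ for the pattern $u$ with $o$ in place of $\bullet$. A *view* $V=(G,U)$ consists of a set $G$ of $g$ ground atoms over $K$ and a set $U$ of $m$ patterns. Its *tracked atoms* are
$$T=G\cup\{u[o]\mid u\in U,\ o\notin K\}.$$

The *full view* is read off the condition atoms with non-monotone predicates. Each such atom with exactly one variable gives a pattern in $U$. The set $G$ contains each such atom that is ground, and all $u[k]$ with $u\in U$ and $k\in K$.

A *$V$-execution* $S\overset{P}{\Longrightarrow}S'$ relates possibly infinite subsets of $T$. It is defined by (E1)–(E3) with two changes. A condition literal on an untracked atom counts as true, whatever its sign. Effects on untracked atoms are discarded, after the check for complementary pairs. Equalities and inequalities keep their meaning. Fact (F1) still holds, and (F2) holds for permutations that fix $K$ pointwise.

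**Counting changes.** The *colour* of an object $o\notin K$ in $S$ is $S(o)=\{u\in U\mid u[o]\in S\}$. Fix a set $Z$ of $w$ objects outside $K$, and call the objects outside $K\cup Z$ *outer*. We store the atoms in
$$T_0=G\cup\{u[z]\mid u\in U,\ z\in Z\}$$
explicitly. For outer objects we store only how many change from each colour to each other colour.

These counts form a vector in $\mathbb N^d$, where $d=4^m-2^m$. Write $|v|$ for the sum of the entries of $v$. For colours $c\ne c'$, let $[c,c']$ be the corresponding unit vector, and put $[c,c]=0$. Write $v\in v_1\circ v_2$ if there are finitely many colour triples $(a_j,b_j,c_j)$, repetitions allowed, such that
$$v_1=\sum_j[a_j,b_j],\qquad v_2=\sum_j[b_j,c_j],\qquad v=\sum_j[a_j,c_j].$$

A *control state* is a triple $(P,s,s')$ with $s,s'\subseteq T_0$. Here $P$ is a ground call over $K\cup Z$, or a step or non-empty prefix of the body of a rule instance over $K\cup Z$. The following rules derive control states together with vectors.

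- **(R1)** Derive $(P,s,s';0)$ if $P$ is primitive and $s\overset{P}{\Longrightarrow}s'$.
- **(R2)** From $(P,s,s'';v_1)$ and $(P',s'',s';v_2)$ derive $((P;P'),s,s';v)$, if $P;P'$ is a body prefix with last step $P'$ and $v\in v_1\circ v_2$.
- **(R3)** From $(P,s,s';v)$ derive $(!e(\mathbf a),s,s';v)$, if a rule instance over $K\cup Z$ has head $e(\mathbf a)$ and body $P$.
- **(R4)** Given $(!e(\mathbf a),s,s';v)$, take $z\in Z$ not in $\mathbf a$, with colours $(c,c')$ in $(s,s')$, and any colours $(b,b')\ne(c,c')$. Derive the tuple in which $z$ has colours $(b,b')$ and the vector is $v+[c,c']-[b,b']$, provided this vector is non-negative.

Rule (R4) exchanges $z$ with an outer object. A *lossy* inference applies one of the rules and then replaces the resulting vector by any non-negative vector that is componentwise no larger.

**Algorithm 1** $\mathsf{Summarise}(\Pi,G,U)$

1. For each ground atom $\alpha$ over $K$, set $R_\alpha\Leftarrow\mathsf{Saturate}(\Pi,G\cup\{\alpha\},U)$. Write $R_l=R_\alpha$ for $l\in\{\alpha,\neg\alpha\}$.
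2. For each event-goal type $e(\mathbf x)$, return $\langle e(\mathbf x),\phi,L^{mt},L^{my}\rangle$, where:
   - $\phi$ is the disjunction of the contexts of the rules for $e(\mathbf x)$, with variables outside $\mathbf x$ existentially quantified;
   - $L^{mt}$ contains the candidate $l$ if $s'\models l\theta$ for every $\theta:\mathbf x\to K$ and every $(!e(\mathbf x)\theta,s,s')\in R_{l\theta}$;
   - $L^{my}$ contains $(\mathbf a,l)$ if some $(!e(\mathbf a),s,s')\in R_l$ has $s\not\models l$ and $s'\models l$.

**Algorithm 2** $\mathsf{Saturate}(\Pi,G,U)$

1. Let $N$ be the number of control states, and set $H\Leftarrow(2N)^{(d+1)!}$.
2. Starting from the empty set, add conclusions $(P,s,s';v)$ of lossy inferences with $|v|\le H$ until none is new.
3. Return the control states that occur in this set.

### 5.1 An illustrative example

Consider a rover that checks whether two results have been transmitted:
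$$\begin{aligned}
audit&:\neg sent(X)\wedge\neg sent(Y)\wedge X\ne Y\leftarrow\ !uplink;\ !check(X,Y)\\
uplink&:\neg sent(W)\leftarrow +sent(W)\\
check(X,Y)&:sent(X)\wedge sent(Y)\leftarrow -backlog\\
check(X,Y)&:\neg sent(X)\vee\neg sent(Y)\leftarrow +backlog.
\end{aligned}$$
Here $backlog$ is a must literal of $audit$, since $uplink$ sends only one result. If we add the rule $uplink\leftarrow\,!uplink;\,!uplink$, it is no longer one. Yet the must and may literals of $uplink$ have not changed. Exact summaries therefore cannot be computed from the summaries of subgoals alone. The control states and vectors keep the missing information, namely how many objects are sent.

Nor does a small grounding suffice. Take $e_0:\neg p(X)\leftarrow+p(X)$ and $e_{i+1}\leftarrow\,!e_i;\,!e_i$ for $i<k$. With fewer than $2^k$ objects, $e_k$ has no execution, so every literal appears to be guaranteed. Algorithm 1 summarises this family exactly in polynomial time, by Corollary 2 below.

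The four examples of missed must literals in [4] are also resolved. The first needs only $G=\{intox\}$. The other three need only the empty view, because equalities and tests of the queried atom are always evaluated.

### 5.2 Soundness and Completeness

The main theorem rests on Lemmas 5–8, which are proved in the Appendix.

**Theorem 1.** *Let $\Pi$ be a sequential, function-free, possibly recursive library with quantifier-free conditions, of size $n$ and width $w$. Run Algorithm 1 with a view of $g$ ground atoms and $m$ patterns.*

1. *It terminates in time $(n^w2^g)^{E(m)}$, where $E(m)=2^{2^{O(m+1)}}$. For the empty view this is $n^{O(w)}$.*
2. *Every summary it returns is sound. If $\Pi$ is coherent, then $\mathcal B\models\phi[\mathbf x/\mathbf a]$ exactly when $!e(\mathbf a)$ has an execution from $\mathcal B$.*
3. *If $\Pi$ is non-recursive, $L^{mt}$ contains every must literal found by the algorithm of [4]. Moreover, for each $(\mathbf a,l)\in L^{my}$, the literal $l$ is an instance of a mentioned literal which that algorithm gives for $e(\mathbf a)$.*
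4. *If $\Pi$ is monadic and the view is full, every summary it returns is exact.*

**Proof.** (1) Since $|K\cup Z|\le4n$, each call to Algorithm 2 has
$$N\le3n(4n)^w\,4^{g+1+mw}\le(n^w2^g)^{O(m+1)}.$$
It stores at most $N(H+1)^d$ tuples. A lossy (R2) inference with conclusion $v$ exists exactly when some $|v|$ colour triples have third sum equal to $v$ and first two sums at most the premises. This follows from (M) and (B) in the proof of Lemma 7. There are at most $(H+1)^{8^m}$ such multisets to try, and the other rules are checked directly. As $d+1\le4^m$, each call meets the bound. There are $n^{O(w)}$ calls, candidates and substitutions.

(2) Take an execution $\mathcal B\xrightarrow{!e(\mathbf a)}\mathcal B'$ and a ground literal $l$, with $\mathbf a$ and $l$ over $K$. By Lemmas 5(a), 6 and 7, $R_l$ contains a triple $(!e(\mathbf a),s,s')$ in which $s$ agrees with $\mathcal B$ on $l$ and $s'$ agrees with $\mathcal B'$ on $l$. Hence all may literals over $K$ are reported. Also, every reported must literal holds after every execution with arguments in $K$, and (F2) extends this to all arguments. The claim about $\phi$ follows from (E3) and Definition 1, as in [4].

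(3) By Lemmas 6 and 7, every member of $R_l$ comes from a $V$-execution that tracks the atom of $l$. Apply Lemma 8.

(4) By Lemmas 7, 6 and 5(b), every $(!e(\mathbf a),s,s')\in R_l$ comes from an execution whose initial and final bases agree with $s$ and $s'$ on $l$. By (F1), these bases can be taken finite. So every rejected candidate has a counterexample, and every reported may literal has a witness. ∎

**Corollary 2.** *Exact summaries of monadic libraries are computable in triply exponential time. They are computable in exponential time if the number of patterns in the full view is bounded. They are computable in polynomial time if the width and the numbers of belief predicates and constants are bounded.*

**Proof.** The full view has $m\le n$ and $g=O(n^2)$, and $w\le n$. Under the last hypothesis, $w$, $m$ and $g$ are all bounded. ∎

### 5.3 The limits of completeness

**Theorem 3.** *Deciding whether a candidate is a must literal is*

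1. *EXPTIME-complete for monadic libraries with any fixed bound on the number of patterns in the full view;*
2. *3-EXPTIME-complete for monadic libraries, even if all predicates have arity at most one;*
3. *undecidable for libraries of width three whose only belief predicate is binary.*

*The lower bounds hold for coherent libraries.*

**Proof.** The upper bounds are in Corollary 2. For each lower bound we build a library with contexts *true*, whose primitive steps are tests and belief operations, and ask whether a nullary event-goal $root$ has an execution. There will be a ground atom $f$ that no step can delete, such that if $root$ has an execution, it has one ending with $f$ false.

This question reduces to the complement of ours. Replace each test $?\psi$ by a call to a new event-goal, whose arguments are the variables of $\psi$ and whose rule has context $\psi$ and no effect. Then give every event-goal the additional rule $e(\mathbf x)\leftarrow+f$. Every call now succeeds from every base, so the new library is coherent. An execution ending with $f$ false uses no additional rule, so such executions correspond to those of the original library ending with $f$ false. Hence $f$ is a must literal of $root$ exactly when $root$ originally had no execution. In (1) and (2), $f$ is a new nullary atom.

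(1) EXPTIME equals alternating polynomial space [1]. Given such a machine and an input, introduce an event-goal for each machine state and head position, with the tape cells as arguments. Tape symbols are constants. A rule tests the scanned symbol by an equality. It then calls one successor configuration if the state is existential, and all successors in turn if it is universal. Accepting states succeed at once.

By induction, a call has an execution exactly when its configuration has a finite accepting tree. Let $root$ call the initial configuration. The library has polynomial size and neither reads nor changes beliefs, so $m=0$.

(2) A *branching vector addition system* has finitely many states, including $q_{leaf}$ and $q_{root}$, and finitely many counters. It derives pairs of a state and a non-negative vector, starting from $(q_{leaf},0)$. With $\mathbf e_i$ the $i$th unit vector, its rules are of three kinds:

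- $Inc(q,i,q')$ derives $(q,v+\mathbf e_i)$ from $(q',v)$;
- $Dec(q,i,q')$ derives $(q,v)$ from $(q',v+\mathbf e_i)$;
- $Split(q,q',q'')$ derives $(q,v'+v'')$ from $(q',v')$ and $(q'',v'')$.

Deciding whether some $(q_{root},v)$ is derivable is 2-EXPTIME-complete [5]; see [13, Section 3] for this formulation.

Take a language in 3-EXPTIME and an input $x$. Exponential padding puts the language in 2-EXPTIME. So in time exponential in a polynomial of $|x|$, we can compute a system that is a positive instance exactly when $x$ is in the language. Name its states and counters by bit strings of a polynomial length $\ell$.

Given $x$, the relations $Inc$, $Dec$, $Split$, $Leaf$ and $Root$ on these strings are decidable in exponential time. The construction in (1) therefore gives polynomial-size event-goals that succeed exactly on these relations and do not touch beliefs. Each begins by testing that its arguments are 0 or 1.

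Use unary predicates $mark,b_1,\dots,b_\ell$. The *index* of an object is the string of its $b_j$-values, which never change. Let $free(o,\mathbf i)$ abbreviate
$$\neg mark(o)\wedge\bigwedge_{j\le\ell}\big((i_j=1\wedge b_j(o))\vee(i_j=0\wedge\neg b_j(o))\big).$$
Add the following rules, in which $o$ is a variable and bold letters are $\ell$-tuples of variables:
$$\begin{aligned}
root&\leftarrow\ !Root(\mathbf q);\ !run(\mathbf q)\\
run(\mathbf q)&\leftarrow\ !Leaf(\mathbf q)\\
run(\mathbf q)&\leftarrow\ !Split(\mathbf q,\mathbf q',\mathbf q'');\ !run(\mathbf q');\ !run(\mathbf q'')\\
run(\mathbf q)&\leftarrow\ !Inc(\mathbf q,\mathbf i,\mathbf q');\ !run(\mathbf q');\ ?free(o,\mathbf i);\ +mark(o)\\
run(\mathbf q)&\leftarrow\ !Dec(\mathbf q,\mathbf i,\mathbf q');\ ?free(o,\mathbf i);\ !run(\mathbf q');\ ?mark(o);\ -mark(o).
\end{aligned}$$

For a finite set $X$ of objects, let $\#X$ be the vector counting its members by index. We claim that the net effect of any execution of $!run(q)$ is to mark a set $X$ of initially unmarked objects such that $(q,\#X)$ is derivable. Use induction on the execution. A leaf marks nothing. A split marks the union of two disjoint sets. An increment adds one new object of index $i$. In a decrement, the two tests force $o$ to belong to the inner call's set, and $o$ is then removed from that set.

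Conversely, suppose $(q,v)$ is derivable and a base has infinitely many unmarked objects of each index. We claim that for every set $X$ of unmarked objects with $\#X=v$, some execution of $!run(q)$ has the net effect of marking exactly $X$. Use induction on the derivation. At a leaf, $X$ is empty. For a split, partition $X$. For an increment, choose $o\in X$ of index $i$ and use $X\setminus\{o\}$ in the inner call. For a decrement, choose an unmarked $o\notin X$ of index $i$ and use $X\cup\{o\}$.

By (F1), $root$ has an execution exactly when $x$ is in the language. Since 3-EXPTIME is closed under complement, this proves (2).

(3) It is undecidable whether two linear context-free grammars generate a common word, by the usual reduction from Post's correspondence problem [6]. We may assume that the alphabet is $\{0,1\}$ and all productions have the form $A\to aB$, $A\to Ba$ or $A\to a$. Let the start symbols be $A_1$ and $A_2$. Use one binary predicate $r$, constants $0,1,src,tgt$, and the abbreviations
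$$\begin{aligned}
need(x,a,y)\{P\}&=\ ?(x\ne y\wedge\neg r(x,y)\wedge\neg r(a,y));\ P;\ ?(r(x,y)\wedge r(a,y)),\\
put(x,a,y)&=+r(x,y);\ +r(a,y),\\
new(z)&=\ ?(z\notin\{0,1,src,tgt\}\wedge\neg r(z,z));\ +r(z,z).
\end{aligned}$$
Each production gives a rule with the following body.

| Production | First grammar: $rd_A(x,y)$ | Second grammar: $wr_A(x,y)$ |
|---|---|---|
| $A\to aB$ | $need(x,a,z)\{!rd_B(z,y)\}$ | $new(z);\ put(x,a,z);\ !wr_B(z,y)$ |
| $A\to Ba$ | $need(z,a,y)\{!rd_B(x,z)\}$ | $new(z);\ put(z,a,y);\ !wr_B(x,z)$ |
| $A\to a$ | $need(x,a,y)\{!wr_{A_2}(src,tgt)\}$ | $put(x,a,y)$ |

Add $root\leftarrow\,!rd_{A_1}(src,tgt)$, and let $f=r(0,0)$.

In an execution of $root$, the $rd$ rules call $wr_{A_2}(src,tgt)$ exactly once. This call chooses a word $a_1\dots a_k$ of the second grammar and objects $src=o_0,\dots,o_k=tgt$. Because of $new$, these objects are distinct and differ from 0 and 1. The call adds only the atoms $r(o_{i-1},o_i)$, the atoms $r(a_i,o_i)$, and loops $r(o_i,o_i)$.

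The $rd$ rules choose a word $a'_1\dots a'_j$ of the first grammar and objects $src=p_0,\dots,p_j=tgt$ with $p_{i-1}\ne p_i$. They test that $r(p_{i-1},p_i)$ and $r(a'_i,p_i)$ are false before the call and true after it, so the call adds these atoms. The only added non-loop atom with first argument $o_{i-1}$ is $r(o_{i-1},o_i)$, and none has first argument $tgt$. By induction $p_i=o_i$, so $j=k$ and $a'_i=a_i$. The two words are equal.

Conversely, a common word and a choice of distinct objects give an execution from the empty base that never adds $f$. ∎

A predicate of higher arity simulates $r$ by repeating an argument. Hence, for a fixed finite set of belief predicates, the must-literal problem over all libraries using them is decidable exactly when none has arity greater than one.

## 6 AN APPLICATION TO PLANNING

Summaries can be turned into abstract operators as in [4]. Our construction can also check an abstract plan against all its decompositions when the initial state is only partly known.

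**Corollary 4.** *Let $\Pi$ be monadic, let $P$ be a sequence of ground instances of its event-goals and primitive steps, and let $\chi,\chi'$ be ground conditions. It is decidable whether every execution of $P$ from a base satisfying $\chi$ ends in a base satisfying $\chi'$.*

**Proof.** Add a rule $e\leftarrow P$ for a new event-goal $e$, and count the objects of $\chi$ and $\chi'$ among the constants of $\Pi$. Add their atoms to the full view and run Algorithm 2. By Lemmas 5–7, a counterexample exists exactly when it returns some $(!e,s,s')$ with $s\models\chi$ and $s'\not\models\chi'$. ∎

## 7 DISCUSSION & FUTURE WORK

For function-free libraries with quantifier-free conditions, Theorem 1 removes the ban on recursion in [4], loses no precision, and adds completeness in the monadic case. It does not cover function symbols or interleaved plans.

The exponent of our running time depends on the width. For an exact algorithm, Theorem 3(1) excludes polynomial time at unbounded width, even when conditions contain only equalities. The polynomial bound in [4] is stated without a width parameter, but it too needs a bound on arity. To see this, let $e_0(x_1,\dots,x_k)$ add $p(x_1,\dots,x_k)$. Give each $e_i$, for $1\le i\le k$, two rules that call $e_{i-1}$ with $x_i$ replaced by 0 and by 1. This library has $O(k^2)$ symbols, and propagation lists $2^k$ mentioned literals for $e_k$.

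The bound $H$ is very large, and we make no claim about practical speed. Choosing small views automatically is a natural next step. It also remains open whether must literals are decidable when unchanging binary relations may be tested with both signs.

## APPENDIX

The first lemma relates executions to $V$-executions. Belief bases may be infinite here.

**Lemma 5.** *(a) If $\mathcal B\xrightarrow{P}\mathcal B'$, then $\mathcal B\cap T\overset{P}{\Longrightarrow}\mathcal B'\cap T$.*

*(b) Suppose $\Pi$ is monadic and $V$ contains the full view. If $S\overset{!e(\mathbf a)}{\Longrightarrow}S'$, then $\mathcal B\xrightarrow{!e(\mathbf a)}\mathcal B'$ for some bases with $\mathcal B\cap T=S$ and $\mathcal B'\cap T=S'$.*

**Proof.** (a) Intersect every base in the execution with $T$. Replacing literals by *true* cannot falsify a formula built with $\wedge$ and $\vee$.

(b) Let $\mathcal B$ be $S$ together with all untracked atoms of monotone predicates, and perform the same primitive steps in order. Inductively, the current base agrees with the $V$-execution on $T$. It also contains all untracked monotone atoms, since these are never deleted. Every other atom tested by a condition is tracked or is an equality, and monotone atoms are tested only positively. So each condition has the same value in both executions. ∎

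The next lemma shows that counting loses no information. Call $(S,S')$ a *rich pair* if $S,S'\subseteq T$ differ in finitely many atoms and every colour is held by infinitely many outer objects in $S$. Its *profile* is
$$\Big(S\cap T_0,\ \ S'\cap T_0,\ \ \sum_{o\text{ outer}}[S(o),S'(o)]\Big).$$
Every triple $(s,s',v)$ is the profile of some rich pair.

**Lemma 6.** *For a control state $(P,s,s')$ and a vector $v$, the following are equivalent:*

1. *$(P,s,s';v)$ is derivable by (R1)–(R4);*
2. *$S\overset{P}{\Longrightarrow}S'$ for some rich pair with profile $(s,s',v)$;*
3. *$S\overset{P}{\Longrightarrow}S'$ for every rich pair with that profile.*

*Consequently, $(P,s,s')$ is derivable with some vector exactly when $P$ has a $V$-execution whose ends restrict to $s$ and $s'$ on $T_0$.*

**Proof.** (2)⇔(3). Take two rich pairs with the same profile, and in each pair classify the outer objects by their two colours. Corresponding classes have the same finite size if the colours differ, and are countably infinite otherwise. So a permutation of the outer objects maps one pair to the other. It fixes $P$, and (F2) applies.

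(1)⇒(2). Use induction on the derivation, with (3) available for the premises.

For (R1), extend $s$ and $s'$ by the same colouring of the outer objects, using each colour infinitely often. The step mentions no outer object.

For (R2), assign the witnessing colour triples to distinct outer objects. Give the remaining outer objects triples $(c,c,c)$, with each $c$ used infinitely often. Together with $s,s'',s'$, this defines sets $S,S'',S'$. The rich pairs $(S,S'')$, $(S'',S')$ and $(S,S')$ have vectors $v_1$, $v_2$ and $v$. Apply (3) to both premises, and then (E2).

Rule (R3) is an application of (E3).

For (R4), a rich pair for the premise has an outer object $o$ with colours $(b,b')$. This follows from richness if $b=b'$, and from non-negativity of the new vector otherwise. The transposition of $z$ and $o$ fixes $e(\mathbf a)$ and produces the required profile.

(2)⇒(1). Use induction on the size of the execution. A primitive step changes no outer object, so (R1) applies. In a sequence, the intermediate set differs finitely from $S$, so both halves are rich pairs. The non-constant colour triples of the outer objects then witness (R2).

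Finally, let $P=\,!e(\mathbf a)$ be executed through a rule instance with substitution $\theta$. Since $\theta$ has at most $w=|Z|$ values, its outer values can be paired with distinct members of $Z$ that it does not use. Let $\pi$ be the product of these transpositions. It fixes $\mathbf a$ and maps the instance to one over $K\cup Z$.

Apply $\pi$ to the execution of the body. The induction hypothesis and (R3) derive $!e(\mathbf a)$ with the profile of $(\pi S,\pi S')$. Now undo the transpositions one at a time. Each either preserves the profile or changes it as in (R4).

For the last assertion, (F1) lets us make the ends of any $V$-execution a rich pair, by recolouring outer objects that it does not mention. ∎

Next we show that bounded counters suffice, adapting [5, 12]. One (R2) inference can consume arbitrarily many units from a counter. Property (B) below is what makes the argument work despite this.

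**Lemma 7.** *Algorithm 2 returns exactly the control states that are derivable with some vector.*

**Proof.** We use two properties of inferences.

**(M)** Adding $x\in\mathbb N^d$ to one premise and to the conclusion preserves an inference, whether ordinary or lossy. This is clear for (R3) and (R4). For (R2), an extra triple $(a,b,b)$ adds $[a,b]$ to the first premise and the conclusion. An extra triple $(a,a,b)$ does the same for the second premise.

**(B)** In a lossy inference with conclusion $u$, each premise can be lowered to a vector of norm at most $|u|+1$. For (R2), keep just $|u|$ triples whose vectors $[a_j,c_j]$ sum to $u$. Rules (R3) and (R4) add a vector $\delta$ whose negative entries total at least $-1$. There we lower the premise to the componentwise maximum of $u-\delta$ and $0$. By (M) and lossiness, we may also lower one premise while leaving the other unchanged.

By (M) and induction, any lossy derivation yields an ordinary derivation of the same control state, with a vector at least as large. So every control state returned is derivable.

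For the converse, consider a path from a leaf to the root of a lossy derivation. Call each rule applied along it, together with the derivation of its other premise if it has one, a *link*. A link has fixed input and output control states, and relates input vectors to output vectors by lossy inference. A *chain* is a sequence of links with matching control states. A *run* of a chain is a sequence of vectors $v_0,\dots,v_k$ related by its links. A *subchain* is a subsequence that is a chain with the same initial and final control states. Put $h_i=(2N)^{(i+1)!}$.

*Claim. Let $I$ be a set of $i$ coordinates. If a chain has a run from $v$, then some subchain of length at most $h_i$ has a run from a vector that agrees with $v$ on $I$.*

We use induction on $i$. Choose a shortest subchain having a run $v_0,\dots,v_k$ with $v_0$ equal to $v$ on $I$.

No two positions $a<b$ have the same control state and agree on $I$. Otherwise, use (M) to add the part of $v_b$ outside $I$ to $v_0,\dots,v_a$, and the part of $v_a$ outside $I$ to $v_b,\dots,v_k$. The vectors at $a$ and $b$ become equal, so the links between them can be deleted, contradicting minimality. For $i=0$ this gives $k<N$.

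Now let $i>0$ and $h=h_{i-1}$. If all coordinates in $I$ stay below $h$, then $k<Nh^i\le h_i$. Otherwise let $a$ be the first position with $v_a(j)\ge h$ for some $j\in I$. Then $a\le Nh^i$.

Apply the induction hypothesis to the links after $a$ and the set $I\setminus\{j\}$. It gives a subchain $\tau$ of length at most $h$, with a run from some $v^*$ that agrees with $v_a$ on $I\setminus\{j\}$. Lower the last vector of this run to $0$ and apply (B) backwards. Then $\tau$ has a run from some $u\le v^*$ with $|u|\le h$. Since $v_a(j)\ge h$, we have $u\le v_a$ on all of $I$.

Let $x$ be the part of $u$ outside $I$, so that $v_a+x\ge u$. Add $x$ to $v_0,\dots,v_a$, and add $v_a+x-u$ to the run of $\tau$. By (M), the two pieces join into a run whose first vector agrees with $v$ on $I$. Its length is at most
$$Nh^i+h\le h^{i+1}=h_i,$$
because $h\ge2N$. This proves the claim.

Given a derivable control state, take a lossy derivation of it with the fewest nodes, allowing any vector at the root. If a path had more than $h_d=H$ links, the claim with all $d$ coordinates would give a smaller derivation. So the height is at most $H$. Lower the root vector to $0$ and apply (B) towards the leaves. A node at depth $j$ then has a vector of norm at most $j\le H$, and Algorithm 2 finds this derivation. ∎

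For the last lemma, we recall how [4] computes must and mentioned literals.

- For a primitive step, both sets are its effects.
- For a call, they are the callee's sets, with the arguments substituted and the other variables renamed apart.
- In a body, a must literal of a step is kept unless its complement unifies with a renamed mentioned literal of a later step. A must or mentioned literal of a step is kept as mentioned unless its complement is a must literal of a later step.
- An event-goal receives the union of the mentioned literals of its bodies. It receives those must literals common to all its bodies that use only head variables. Both sets are empty if it has no rule.

**Lemma 8.** *Let $\Pi$ be non-recursive, and let $M$ and $M'$ be the must and mentioned literals so computed for $e(\mathbf x)$. Suppose $S\overset{!e(\mathbf a)}{\Longrightarrow}S'$, and let $\lambda$ be a literal on a tracked atom. If $\lambda\in M[\mathbf x/\mathbf a]$, then $S'\models\lambda$. If $S\not\models\lambda$ and $S'\models\lambda$, then $\lambda$ is an instance of a member of $M'[\mathbf x/\mathbf a]$.*

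**Proof.** A *decomposition* expands calls by rule instances, ignoring conditions, until only primitive steps with consistent effects remain. Its *net effect* contains, for each atom written, the last literal written on it. We show the following for every step or body $P$ of a rule, every grounding $\theta$ of that rule, and every decomposition of $P\theta$.

(i) For each computed must literal $l$ of $P$, the net effect contains $l\theta$.

(ii) Each member of the net effect is $l\theta'$, for a computed mentioned literal $l$ of $P$ and an extension $\theta'$ of $\theta$.

We proceed bottom-up through the library. Both statements are clear for primitive steps. They pass from bodies to event-goals and calls, because must sets are intersected, mentioned sets are united, and local variables are renamed apart.

Consider a body, and a must literal $l$ kept from its $i$th step. By (i), that step has $l\theta$ in its net effect. If a later step had the complement in its net effect, then by (ii) the complement of $l$ would unify with one of that step's renamed mentioned literals. Then $l$ would not have been kept. This proves (i) for the body.

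Any member of the body's net effect belongs to the net effect of some step after which its atom is never written. By (ii), it is $l\theta'$ for a mentioned literal $l$ of that step. If $l$ had been dropped, its complement would be a must literal of a later step. Then $l$ would contain only variables of the rule, so $l\theta'=l\theta$. By (i) the later step would write this atom, a contradiction. This proves (ii) for the body.

Finally, a $V$-execution follows a decomposition, and $S'$ results from $S$ by applying the tracked part of its net effect. Statements (i) and (ii) for $e(\mathbf x)$ give the lemma. ∎
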